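\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Ren}[3][\alpha]{\mathcal{R}_{#1}(#2\|#3)}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\|#2)}
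\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Query Complexity of R\'enyi-Accurate Diffusion Sampling under CGF Score Error: Nearly Matching Bounds over All Forward Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion models were recently shown to converge in R\'enyi divergence when the cumulant generating function (CGF) of the score error is controlled, with essentially the same bound for the standard and the critically damped forward process. We determine how many score evaluations such a guarantee costs when both the forward diffusion and the sampler may be chosen freely. Let the target be an arbitrary distribution on $n$ bits, and let the squared score error $\cQ$, integrated along the forward path, satisfy $\bbE\exp(\cQ/\delta^2)\le2$ with $\delta\le1$. For every order $\alpha\in[1,\infty]$, no method guarantees a R\'enyi error below a constant multiple of $\min\{\alpha\delta^2,\delta\}$. For every tolerance $\epsilon\le1$ above a larger multiple of this floor, the optimal number of evaluations is
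\[
1+n\delta\,\min\{1,\delta/\epsilon\}^{\min\{1,\,1/(\alpha-1)\}},
\]
up to a factor $\cO(\log^4(2n/\epsilon))$. Hence all orders up to two have the same cost, and beyond order two the exponent of $\delta$ at a fixed tolerance is the H\"older conjugate of $\alpha$. The lower bound on the number of evaluations persists when the forward diffusion is learned from $2^{n/2}$ samples. The upper bound, which counts evaluations and not running time, is attained by an Ornstein--Uhlenbeck process with a spiked Gaussian initialization. We also show that no polynomial moment of $\cQ$ can replace the CGF when $\alpha>1$, and that coordinatewise processes, including the critically damped one, need nearly $\sqrt n$ evaluations at accuracy $\delta=1/n$, where polylogarithmically many suffice at a fixed tolerance.
\end{abstract}

\begin{IEEEkeywords}
R\'enyi divergence, diffusion models, query complexity, forward process, critically damped Langevin dynamics.
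\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A diffusion model~\cite{ho,song} consists of a forward process that turns data into noise, an estimate of the score of that process, and a sampler that evaluates the estimate repeatedly. Its cost is measured by the number of evaluations. Most convergence results bound the total variation distance or the Kullback--Leibler (KL) divergence, and these allow a model to lose a rare event almost completely. The R\'enyi divergence of order $\alpha>1$ is more demanding. If $\Ren{\mu}{\widehat\mu}\le\epsilon$, then H\"older's inequality gives $\widehat\mu(A)\ge e^{-\epsilon}\mu(A)^{\alpha/(\alpha-1)}$ for every event $A$.

Liu et al.~\cite{liu} obtained such a guarantee for denoising diffusion probabilistic models (DDPMs). For sub-Gaussian targets on $\bbR^d$ with $L$-Lipschitz scores, their bound is $\widetilde\cO(\alpha^3L^2d/\epsilon)$ iterations for large $\alpha$ and small $\epsilon$, provided that the cumulant generating function (CGF) of the pathwise score error is small. Their bound for critically damped DDPMs~\cite{dockhorn} has the same form, which they take as support for the conjecture that this change of forward process brings no improvement. They also ask whether the CGF condition can be refined.

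Comparing two upper bounds cannot tell us whether a better forward process exists. We therefore optimize over the whole design and ask for the smallest number of score evaluations with which \emph{any} forward diffusion and \emph{any} sampler can guarantee a given R\'enyi error under a CGF condition. We answer this question up to logarithmic factors, jointly in the size of the data, the order, the score accuracy and the tolerance. Table~\ref{tab:law} displays the answer.

\begin{table}[h]
\centering
\caption{Arbitrary targets on $n$ bits, with integrated score error satisfying $\bbE\exp(\cQ/\delta^2)\le2$. The counts hold up to logarithmic factors, for $\epsilon\le1$ above a constant multiple of the floor.}
\label{tab:law}
\begin{tabular}{@{}lccc@{}}
\toprule
& $1\le\alpha\le2$ & $2<\alpha<\infty$ & $\alpha=\infty$\\
\midrule
Error floor & $\delta^2$ & $\min\{\alpha\delta^2,\delta\}$ & $\delta$\\
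Evaluations for $\epsilon\le\delta$ & $1+n\delta$ & $1+n\delta$ & --\\
Evaluations for $\epsilon\ge\delta$ & $1+n\delta^2/\epsilon$ & $1+n\delta(\delta/\epsilon)^{1/(\alpha-1)}$ & $1+n\delta$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, in the setting of Table~\ref{tab:law}, are the following.
\begin{itemize}
\item We prove that the optimal cost has a transition at order two. At a fixed tolerance it is $\widetilde\Theta(1+n\delta^2)$ for $\alpha\le2$ and $\widetilde\Theta(1+n\delta^{\alpha/(\alpha-1)})$ for $\alpha\ge2$. It stops growing at $\widetilde\Theta(1+n\delta)$, which suffices to reach the error floor of any order up to a constant factor.
\item We prove the lower bound for every forward diffusion with smooth positive densities. The diffusion may be nonlinear, degenerate, of any dimension, preceded by any encoder, and learned from $2^{n/2}$ samples.
\item We construct a forward diffusion of polynomial dimension that attains the bound for all orders. The analysis turns the CGF condition into an error bound at every data point, however rare. The sampler uses few evaluations but is not computationally efficient.
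\item We address the two issues raised in~\cite{liu} in the worst case over targets. For $\alpha>1$, the CGF cannot be replaced by any polynomial moment of the pathwise error. At constant score accuracy every forward diffusion needs $\Omega(n)$ evaluations. At accuracy $\delta=1/n$ and a fixed tolerance, the best one needs exponentially fewer evaluations than the standard and critically damped processes.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results, transfers them to smooth targets on $\bbR^d$, and explains the proofs. Section~\ref{sec:discussion} examines the assumptions, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\subsection*{Notations}
We write $\xi^m$ for the standard Gaussian distribution on $\bbR^m$ and for its density, and $\tail(a)=\xi^1([a,\infty))$. The minimum and maximum of $a$ and $b$ are $a\wedge b$ and $a\vee b$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim$, $\asymp$, $\cO$, $\Omega$ hide such constants. A tilde also hides logarithmic factors.

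\section{Related Work}
\label{sec:related}

\paragraph{Query Complexity for Gaussian Noise}
For the Ornstein--Uhlenbeck (OU) process and mean-square score error, polynomial bounds~\cite{chen23} were improved to bounds nearly linear in $d$~\cite{benton}, and then to polylogarithmic dependence on the tolerance~\cite{ccdr}. Xun and Price~\cite{xun} proved a lower bound of $\widetilde\Omega(\sqrt d)$ by hiding the rate of a random code. Chen et al.~\cite{settling} and Wang and Zhang~\cite{wang} recently closed the gap. With mean-square error $\delta^2$, a small squared Hellinger or KL error $\epsilon\gtrsim\delta^2$ costs $\widetilde\Theta(\sqrt d+d\delta^2/\epsilon)$ evaluations. These are the results closest to ours. They fix the forward process and do not cover orders $\alpha>1$.

From~\cite{settling,wang} we take the idea of spreading hidden mass over codebooks of all dyadic sizes and capping the contribution of each codeword. Their error estimates use the Gaussian form of the score and control its mean square. We need an estimate that holds for every diffusion and controls an exponential moment. Theorem~\ref{thm:coordinate} combines this estimate with the construction of~\cite{xun}.

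\paragraph{R\'enyi Divergence}
R\'enyi bounds for Langevin algorithms were studied in~\cite{vempala}. Yang and Wibisono~\cite{yang} treated inexact scores under exponential-moment and uniform error conditions, and showed that $L^p$ conditions are insufficient for Langevin dynamics. The pathwise CGF condition for DDPMs is due to~\cite{liu}.

\paragraph{Choice of the Forward Process}
Evidence that critical damping does not improve the dimension dependence was given in~\cite{chen23}. Bre\v{s}ar and Mijatovi\'c~\cite{bresar} showed that the OU process is hard to beat in forward mixing time within a class of diffusions. Chen and Wang~\cite{chenwang} separated Gaussian and uniform diffusion from masked diffusion on random codes. We are not aware of an earlier paper that optimizes the cost of a R\'enyi guarantee over forward diffusions.

\paragraph{Randomized Sampling}
Our sampler borrows three classical ideas. Heavy-tailed random weights make one item stand out with probability proportional to its mass, as in precision sampling~\cite{andoni}. Estimates of probabilities are used to correct a proposal by rejection~\cite{jvv}. An unknown success probability is cancelled by counting trials until the next success~\cite{klm}.

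\section{Problem Formulation}
\label{sec:model}

\subsection{Forward Diffusions and Score Error}
The target $\mu$ is an arbitrary distribution on a known set $\cX$ with $2^n$ elements, which we call symbols. An example is $\cX=\{-1,1\}^n$. Continuous targets are treated in Corollary~\ref{cor:smooth}.

\begin{definition}[Forward Diffusion]
\label{def:forward}
A forward diffusion consists of a Markov kernel, the encoder, that maps $X\sim\mu$ to $Z_0\in\bbR^m$, and a nonexplosive Markov process
\begin{equation}
\dd Z_t=b_t(Z_t)\,\dd t+\sigma_t(Z_t)\,\dd W_t,\qquad t\in[0,T],
\end{equation}
with continuous coefficients, which depends on $X$ only through $Z_0$. We require that, given $X=x$, the state $Z_t$ has a positive density $p_t(z|x)$ of class $C^{1,2}$ on $(0,T]\times\bbR^m$. The dimension $m$ and the horizon $T$ are arbitrary, and the matrix $\sigma_t$ may be singular.
\end{definition}

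The density of $Z_t$ is $\rho_t=\sum_x\mu(x)p_t(\cdot|x)$. A score estimate is a Borel map $S\colon(0,T]\times\bbR^m\to\bbR^m$, and its error is $\Delta_t=S_t-\nabla\log\rho_t$.

\begin{definition}[Score Accuracy]
\label{def:accuracy}
The estimate $S$ is $\delta$-accurate for $\mu$ if
\begin{equation}
\bbE\exp(\cQ/\delta^2)\le2,\qquad\text{where}\quad \cQ=\int_0^T\big\|\sigma_t(Z_t)^\top\Delta_t(Z_t)\big\|^2\,\dd t.
\end{equation}
\end{definition}

The quantity $\cQ$ is the one that appears in Girsanov's theorem. If the sums over the time grid in~\cite{liu} are replaced by integrals, the score terms for standard and for critically damped DDPMs both become $\frac1{\alpha-1}\log\bbE\exp(4(2\alpha-1)(4\alpha-1)\cQ)$. By Jensen's inequality, $\delta$-accuracy gives $\log\bbE e^{\lambda\cQ}\le\lambda\delta^2$ for $0\le\lambda\le\delta^{-2}$.

\subsection{R\'enyi Divergence and Query Complexity}
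For $1<\alpha<\infty$ let
\begin{equation}
\Ren{\mu}{\widehat\mu}=\frac1{\alpha-1}\log\bbE_\mu\Big[\Big(\frac{\dd\mu}{\dd\widehat\mu}\Big)^{\alpha-1}\Big].
\end{equation}
Order $1$ is the KL divergence, and order $\infty$ is the essential supremum of $\log(\dd\mu/\dd\widehat\mu)$. The divergence is nondecreasing in $\alpha$ and obeys the data processing inequality~\cite{vanerven}. As in~\cite{liu}, the target is the first argument.

A \emph{$K$-query sampler}, with $K\ge1$, is a randomized algorithm that evaluates $S$ at no more than $K$ adaptively chosen pairs $(t,z)$ and outputs a symbol. The law of the output is denoted by $\widehat\mu$. The sampler knows the forward diffusion and the parameters, and its other computation is free.

\begin{definition}[Query Complexity]
$K^\star(n,\alpha,\delta,\epsilon)$ is the least $K$ for which there are a forward diffusion and a $K$-query sampler such that $\Ren{\mu}{\widehat\mu}\le\epsilon$ for every $\mu$ and every estimate that is $\delta$-accurate for $\mu$. If there is no such $K$, we set $K^\star=\infty$.
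\end{definition}

\section{Main Results}
\label{sec:main}

Throughout, $n\ge1$, $\alpha\in[1,\infty]$ and $\delta,\epsilon\in(0,1]$. Define
\begin{equation}
\emin=\alpha\delta^2\wedge\delta,\qquad
\sK(n,\alpha,\delta,\epsilon)=1+n\delta\Big(1\wedge\frac\delta\epsilon\Big)^{1\wedge\frac1{\alpha-1}},
\end{equation}
where the exponent is $1$ for $\alpha=1$ and $0$ for $\alpha=\infty$.

\subsection{Query Complexity over All Forward Diffusions}

\begin{theorem}[Cost of a R\'enyi Guarantee]
\label{thm:main}
There are universal constants $c,C>0$ with the following properties. If $\epsilon\le c\,\emin$, then $K^\star=\infty$. If $\epsilon\ge C\emin$, then
\begin{equation}
c\,\sK(n,\alpha,\delta,\epsilon)\;\le\;K^\star(n,\alpha,\delta,\epsilon)\;\le\;C\,\sK(n,\alpha,\delta,\epsilon)\log^4\frac{2n}\epsilon .
\end{equation}
\end{theorem}

\begin{remark}[Transition at Order Two]
Let $\epsilon$ be fixed and $\delta=n^{-1/2}$. Then KL and $\chi^2$ guarantees cost polylogarithmically many evaluations, order three costs $\widetilde\Theta(n^{1/4})$, and order infinity costs $\widetilde\Theta(n^{1/2})$. The last guarantee means that $\widehat\mu(A)\ge e^{-\epsilon}\mu(A)$ for every event $A$.
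\end{remark}

\begin{remark}[Comparison with Mean-Square Error]
Under mean-square error $\delta^2$, the OU process needs $\widetilde\Theta(d)$ evaluations to reach a KL error of order $\delta^2$~\cite{wang}. Under the stronger condition of Definition~\ref{def:accuracy} and with the best forward diffusion, $\widetilde\Theta(1+n\delta)$ evaluations reach this error. A sublinear budget therefore does not force the score error to be amplified.
\end{remark}

Theorem~\ref{thm:main} follows from the next two theorems and the first part of Proposition~\ref{prop:unlimited}. They are proved in Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:martingale}, respectively.

\begin{theorem}[Lower Bound, Including Learned Forward Diffusions]
\label{thm:lower}
Consider any map that assigns a forward diffusion and a $K$-query sampler to a training set of $N\le2^{n/2}$ independent samples from $\mu$, where $N=0$ is allowed. Suppose that for every $\mu$, with probability greater than $1/2$ over the training set, $\Ren{\mu}{\widehat\mu}\le\epsilon$ holds for all $\delta$-accurate estimates. Then $K\gtrsim\sK(n,\alpha,\delta,\epsilon)$.
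\end{theorem}

\begin{theorem}[Upper Bound]
\label{thm:upper}
Let $\epsilon\ge C_*\emin$ for a sufficiently large universal constant $C_*$. There is an encoder into dimension $\cO((n+\log(2/\epsilon))^3)$, independent of $\mu$, $\alpha$ and $\delta$, with the following property. When it is followed by the standard OU process, a sampler with $\cO(\sK\log^4(2n/\epsilon))$ queries achieves $\Ren{\mu}{\widehat\mu}\le\epsilon$ for every $\mu$ and every $\delta$-accurate estimate.
\end{theorem}

\begin{proposition}[Limits That No Budget Removes]
\label{prop:unlimited}
Fix any forward diffusion and any sampler, with any number of queries.
\begin{enumerate}
\item There are a target and a $\delta$-accurate estimate for which $\Ren{\mu}{\widehat\mu}\gtrsim\emin$.
\item Let $\alpha>1$ and $\alpha^*=\alpha/(\alpha-1)$, with $\infty^*=1$. There are a target and an estimate for which
\begin{equation}
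\bbE\exp\Big(\frac{\cQ}{32\alpha^*}\Big)\le1+2^{-n/(4\alpha^*)}
\qquad\text{and}\qquad
\Ren{\mu}{\widehat\mu}\ge\frac n2\log2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}[Necessity of Exponential Moments]
In the second part, $\bbE\cQ^p\le p!\,(32\alpha^*)^p\,2^{-n/(4\alpha^*)}$ for every integer $p\ge1$. For fixed $\alpha>1$ and $p$, this moment is exponentially small in $n$, while the divergence is linear in $n$. Even the CGF is insufficient if it is evaluated at too small an argument.
\end{remark}

To compare with the continuous setting of~\cite{liu}, let $\mathcal P_d$ be the class of convolutions $\nu*\xi^d$ with $\nu$ supported in $[-2,2]^d$. Its members are sub-Gaussian and have $\cO(d)$-Lipschitz scores along the OU process. For this class the encoder acts on $\bbR^d$, and we require $\rho_t$ to be positive and $C^{1,2}$ for every target in $\mathcal P_d$.

\begin{corollary}[Smooth Targets]
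\label{cor:smooth}
Theorem~\ref{thm:main} holds for the class $\mathcal P_d$, with $n$ replaced by $d$ and $\log^4$ replaced by $\log^5$.
\end{corollary}

The proof is in Appendix~\ref{app:smooth}.

\subsection{Technique Overview}

\emph{Lower bound.} For every forward diffusion, the posterior of the data is a continuous martingale in reverse time. The score error between two targets is the quadratic variation of their log-likelihood ratio. We use nothing else about the diffusion.

We add a mass of order $\beta$ to the uniform distribution, spread over random symbols at $\Theta(n)$ dyadic weight scales. The estimate ignores the identity of these symbols while their effect on the likelihood ratio stays within a band of width $\vartheta\le\beta$. A local-time argument shows that the quadratic variation accumulated in the band has exponential tails at scale $\beta\vartheta$. A fixed query leaves the band with probability $\cO(\beta/(n\vartheta))$. The added mass is therefore undersampled by a factor of order $n\vartheta/K$, and it contributes about
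\begin{equation}
\beta\,(n\vartheta/K)^{\alpha-1}
\label{eq:heuristic}
\end{equation}
to $\bbE_\mu(\mu/\widehat\mu)^{\alpha-1}$. Under the constraint $\beta\vartheta\asymp\delta^2$, expression~\eqref{eq:heuristic} is proportional to $\vartheta^{\alpha-2}$. Hiding less mass in a wider band thus helps exactly when $\alpha>2$, which explains the transition.

\emph{Upper bound.} We assign nearly orthogonal unit vectors $\phi_x$ to the symbols and encode $x$ as a draw from $\cN(0,I+n\phi_x\phi_x^\top)$. At a pure-noise query, the component of the score along $\phi_x$ is heavy-tailed, with a tail proportional to $\mu(x)$. The largest component is then a proposal whose law is comparable to $\mu$ on most symbols.

A R\'enyi bound must also control the remaining symbols. We steer the forward path so that it stays where a given symbol stands out. This costs $\cO(n)$ in relative entropy, so the Donsker--Varadhan inequality turns the CGF condition into an error bound for that symbol. Two facts follow. Every probability can be estimated to relative accuracy $\cO(\delta)$, after a negligible smoothing of $\mu$. Moreover, no symbol can be undersampled by much more than a factor $1+n\delta/K$. We correct the proposal by rejection and sum over the dyadic amounts by which symbols are undersampled. The resulting sum matches~\eqref{eq:heuristic}.

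\subsection{Consequences for Critically Damped DDPMs}

Let $\cX=\{-1,1\}^n$. We call a forward diffusion \emph{coordinatewise} if its density has the form $p_t(z|x)=\prod_{k=1}^nf_k(t,z,x_k)$. The standard and the critically damped processes started at the data are coordinatewise, as is every process that noises the coordinates independently.

\begin{theorem}[Coordinatewise Forward Diffusions]
\label{thm:coordinate}
Fix a coordinatewise forward diffusion. If a $K$-query sampler achieves $\Ren{\mu}{\widehat\mu}\le1$ for every $\mu$ and every $\delta$-accurate estimate, then $K\gtrsim\sqrt{n/\log(2n/\delta)}$.
\end{theorem}

The proof is in Appendix~\ref{app:coordinate}.

\begin{remark}[When the Forward Process Matters]
Fix $\epsilon$. If $\delta$ is a constant, Theorem~\ref{thm:lower} shows that neither critical damping nor any other forward diffusion gives a sublinear number of evaluations. If $\delta=1/n$ and $n$ is large, the standard and critically damped processes need $\Omega(\sqrt{n/\log n})$ evaluations, while the process of Theorem~\ref{thm:upper} needs $\cO(\log^4n)$ at every order. An improvement of this size is possible only for a process that couples the coordinates.
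\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Target Distribution}
Our bounds concern the worst case over all targets. In Corollary~\ref{cor:smooth} the Lipschitz constant of the score may grow linearly in $d$. We therefore do not decide how particular discretizations of the standard and critically damped processes compare when this constant is bounded.

\paragraph{Score Estimation Error}
We integrate the error over time, whereas~\cite{liu} sums it over the grid of the sampler. The integral is invariant under changes of time and does not refer to a sampler, which makes it suitable for comparing forward diffusions. Our theorems are not claimed for the grid version. They also compare diffusions at equal accuracy $\delta$, and do not say how hard that accuracy is to obtain by training.

\paragraph{Forward Process}
The sampler of Theorem~\ref{thm:upper} searches a codebook of size $2^n$, and the score of its forward diffusion need not be efficiently computable. It is open whether similar savings are possible with efficient computation. We also do not treat forward processes with jumps, since the lower bound uses the continuity of the posterior.

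\section{Conclusion}
\label{sec:conclusion}

For arbitrary targets on $n$ bits and a CGF bound on the integrated score error, we determined the number of score evaluations that a R\'enyi guarantee requires, optimized over forward diffusions and samplers, up to logarithmic factors. Orders up to two cost no more than the KL divergence. Higher orders are governed by the H\"older conjugate exponent, and $\widetilde\cO(1+n\delta)$ evaluations reach the error floor of any order up to a constant. Polynomial moments cannot replace the CGF, and coordinatewise processes fall short of the optimum when $\delta$ is as small as $1/n$.

\appendices

\section{Posterior Martingales and Proof of Proposition~\ref{prop:unlimited}}
\label{app:martingale}

\subsection{Four Basic Facts}
Fix a forward diffusion, a reference distribution $\mu_0$ and a target $\mu\ll\mu_0$. A superscript $0$ refers to $X\sim\mu_0$. Let
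\[
\pi_x(t,z)=\mu_0(x)p_t(z|x)/\rho^0_t(z)
\]
be the reference posterior. We use the reverse time $r=T-t$ and the augmented filtration generated by $\cG_r=\sigma(Z_t:t\ge T-r)$. For a function $f(t,z)$ we write $f_r=f(T-r,Z_{T-r})$. We work on $r\in[0,T']$ with $T'<T$. All bounds are uniform in $T'$, so they extend to $\cQ$ by monotone convergence.

\begin{itemize}
\item[(F1)] By the Markov property, $\pi_r=\bbP^0(X=\cdot\mid\cG_r)$. Hence $\pi_r$ is a bounded continuous $\bbP^0$-martingale.
\item[(F2)] On $\cG_r$, the density $\dd\bbP/\dd\bbP^0$ equals $\rho/\rho^0=\sum_x\pi_x\,\mu(x)/\mu_0(x)$, evaluated at reverse time $r$. It is positive, and its reciprocal is a $\bbP$-martingale.
\item[(F3)] If $f$ is a smooth function of $\pi$, then $\dd\langle f\rangle_r=\|\sigma^\top\nabla_zf\|^2\,\dd r$. Indeed, It\^o's formula gives this quadratic variation in forward time. Quadratic variation is a limit in probability of sums of squared increments, so it does not depend on the direction of time.
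\item[(F4)] (Khasminskii's lemma~\cite{khas}.) Let $h_r\ge0$ be progressively measurable, with $\bbE[\int_r^{T'}h_u\,\dd u\mid\cG_r]\le b$ for all $r$. Write the $k$-th power of $\int_0^{T'}h_u\,\dd u$ as $k!$ times an integral over ordered times, and condition successively. This bounds the $k$-th moment by $k!\,b^k$. Hence $\bbE\exp(\frac1{2b}\int_0^{T'}h_u\,\dd u)\le2$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:unlimited}}
In both parts the estimate is $S=\nabla\log\rho^0$. Thus $\widehat\mu$ does not depend on $\mu$, and we may choose $\mu$ after $\widehat\mu$. With $M=\rho/\rho^0$, fact (F3) gives $\cQ=\langle\log M\rangle$.

\begin{proof}[Proof of Part 1]
Let $\mu_0$ be uniform on two symbols. One of them, say $x$, has $\widehat\mu(x)\le1/2$. Put $\gamma=\delta/4$, and let $\mu$ give mass $(1+\gamma)/2$ to $x$ and $(1-\gamma)/2$ to the other symbol. Then $M\in[1-\gamma,1+\gamma]$ and $\dd\cQ=M^2\,\dd\langle1/M\rangle$. The $\bbP$-martingale $1/M$ stays in an interval of length $2\gamma/(1-\gamma^2)$. Hence (F4) applies with $b=\gamma^2/(1-\gamma)^2\le2\gamma^2$, and $S$ is $\delta$-accurate.

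The divergence between Bernoulli laws with parameters $p$ and $q\le p$ decreases in $q$. So, by data processing, $\Ren{\mu}{\widehat\mu}\ge\Ren{\mu}{\mu_0}$. For $\alpha\le2$ this is at least $\gamma^2/2$ by Pinsker's inequality. For $2\le\alpha\le1/\gamma$, Taylor's formula gives
\[
\Ren{\mu}{\mu_0}=\frac1{\alpha-1}\log\frac{(1+\gamma)^\alpha+(1-\gamma)^\alpha}2
\ge\frac{\log(1+\alpha(\alpha-1)\gamma^2/4)}{\alpha-1}\ge\frac{\alpha\gamma^2}8 .
\]
For $\alpha\ge1/\gamma$ it is at least $\gamma/8$, by monotonicity in $\alpha$.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $\mu_0$ be uniform on $\cX$, and choose $x$ with $\widehat\mu(x)\le2^{-n}$. Put $\beta=2^{-n/(2\alpha^*)}$ and $\mu=(1-\beta)\mu_0+\beta\mathbf 1_x$. The symbol $x$ alone gives
\[
\Ren{\mu}{\widehat\mu}\ge n\log2+\alpha^*\log\beta=\tfrac n2\log2 .
\]
Let $b=1/(4\alpha^*)$. By It\^o's formula, $M_r^{1-b}\exp(\frac{b(1-b)}2\langle\log M\rangle_r)$ is a nonnegative local $\bbP^0$-martingale. Its expectation is at most $\bbE^0M_0^{1-b}\le1$. By (F2), the Cauchy--Schwarz inequality and Jensen's inequality,
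\[
\Big(\bbE\, e^{b(1-b)\langle\log M\rangle_{T'}/4}\Big)^2\le\bbE^0M_{T'}^{1+b}
\le\sum_y\mu(y)\Big(\frac{\mu(y)}{\mu_0(y)}\Big)^b\le1+2\beta\,2^{nb}.
\]
Since $b(1-b)/4\ge1/(32\alpha^*)$ and $\beta2^{nb}=2^{-n/(4\alpha^*)}$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\mu_0$ be uniform on $\cX$. For weights $\omega\in[0,\infty)^{\cX}$ with average $\overline\omega$, define
\begin{equation}
\mu_\omega(x)=\frac{1+\omega_x}{2^n(1+\overline\omega)},\qquad M=1+\ip\omega\pi .
\end{equation}
For the target $\mu_\omega$, the function $M\ge1$ is a constant multiple of $\rho/\rho^0$. Given $\vartheta>0$, fix a smooth function $\chi$ with $\chi(u)=u$ for $|u|\le\vartheta$, $\chi(u)=0$ for $|u|\ge3\vartheta$, $|\chi|\le2\vartheta$ and $|\chi'|\le1$.

\subsection{Technical Lemmas}

\begin{lemma}[Cost of Hiding a Band]
\label{lem:band}
Let $0<\vartheta\le\beta\wedge\frac18$. Let $Y=\ip{\omega'}\pi$ with $\omega'\ge0$, let $a$ be a smooth concave function on the simplex with $0\le a\le\beta$, and put $D=Y-a(\pi)$. For the target $\mu_\omega$, the field $\Delta=\nabla_z\log(1-\chi(D)/M)$ satisfies
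\begin{equation}
\bbE\Big[\int_r^{T'}\|\sigma^\top\Delta\|^2\,\dd u\,\Big|\,\cG_r\Big]\le1032\,\beta\vartheta\qquad\text{for all }r .
\end{equation}
\end{lemma}

\begin{proof}
We have $1-\chi(D)/M\ge1/2$. The product rule and (F3) give
\begin{equation}
\|\sigma^\top\Delta\|^2\,\dd u\le8\,\mathbf 1_{\{|D|\le3\vartheta\}}M^{-2}\,\dd\langle D\rangle+32\vartheta^2\,\dd\langle1/M\rangle .
\label{eq:split}
\end{equation}
Since $1/M$ is a $\bbP$-martingale with values in $[0,1]$, the second term contributes at most $8\vartheta^2\le8\beta\vartheta$. In the first term we change the measure to $\bbP^0$. This multiplies the integrand at time $u$ by $M_u/M_r\le M_u^2$. It therefore suffices to prove
\begin{equation}
\bbE^0\Big[\int_r^{T'}\mathbf 1_{\{|D|\le3\vartheta\}}\,\dd\langle D\rangle\,\Big|\,\cG_r\Big]\le128\,\beta\vartheta .
\label{eq:localtime}
\end{equation}

Choose $F\in C^2(\bbR)$ that vanishes on $(-\infty,-4\vartheta]$ and satisfies $\mathbf 1_{[-3\vartheta,3\vartheta]}\le F''\le\mathbf 1_{[-4\vartheta,4\vartheta]}$. Then $0\le F'\le8\vartheta$ and $0\le F(D)\le8\vartheta(Y+4\vartheta)$. Let $\tau$ be the first time in $[r,T']$ at which $|D|\le3\vartheta$. If there is none, the integral in~\eqref{eq:localtime} is zero. Otherwise $Y_\tau\le\beta+3\vartheta$.

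By (F1), $Y$ is a $\bbP^0$-martingale, and $D$, being a smooth convex function of $\pi$, is a $\bbP^0$-submartingale. As $F'\ge0$, It\^o's formula yields
\[
\frac12\,\bbE^0\Big[\int_\tau^{T'}F''(D)\,\dd\langle D\rangle\,\Big|\,\cG_\tau\Big]
\le\bbE^0[F(D_{T'})\mid\cG_\tau]\le8\vartheta(Y_\tau+4\vartheta)\le64\beta\vartheta .
\]
This proves~\eqref{eq:localtime}. By~\eqref{eq:split}, the total is at most $(8\cdot128+8)\beta\vartheta$.
\end{proof}

\begin{lemma}[Undersampled Mass]
\label{lem:hidden}
Let $n$ exceed a universal constant, let $1/n\le\vartheta\le\beta\le1$, and let $\beta\vartheta\le\delta^2/2500$. For every map from training sets to forward diffusions and $K$-query samplers, with $N\le2^{n/2}$, there is a target $\mu$ with the following property. With probability at least $1/2$ over the training set, there are a $\delta$-accurate estimate and a set $A\subseteq\cX$ such that
\begin{equation}
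\mu(A)\ge0.4\,\beta,\qquad\widehat\mu(A)\lesssim\frac{\beta K}{n\vartheta}.
\label{eq:hidden}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The target.} Let $J=\lfloor n/4\rfloor$. Let $\Pi$ be the law under which the $\omega_x$ are independent, equal to $2^j$ with probability $\beta2^{-j}/J$ for $j=1,\dots,J$, and equal to $0$ otherwise. Each weight has mean $\beta$ and is nonzero with probability at most $\beta/J$.

Draw $\omega$ from the law proportional to $(1+\overline\omega)^N\,\Pi(\dd\omega)$, and draw the training samples $x_1,\dots,x_N$ from $\mu_\omega$. The joint law is proportional to $\Pi(\dd\omega)\prod_i(1+\omega_{x_i})$. We condition on the samples and on the weights in $\cT=\{x_1,\dots,x_N\}$. This fixes the forward diffusion and the sampler. The weights outside $\cT$, which we call hidden, remain independent with their law under $\Pi$.

\emph{The estimate.} Let $\psi(u)=\vartheta(1-e^{-u/\vartheta})$, and set
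\[
Y=\sum_{x\notin\cT}\omega_x\pi_x,\qquad a(\pi)=\sum_{x\notin\cT}\bbE_\Pi\,\psi(\omega_x\pi_x),\qquad D=Y-a(\pi),\qquad
S=\nabla\log\big(\rho^0(M-\chi(D))\big).
\]
The function $a$ is smooth and concave, $0\le a\le\beta$, and $\vartheta\le1/50$. The error of $S$ is the field in Lemma~\ref{lem:band}. By (F4), $S$ is $\delta$-accurate for every $\omega$. On the open set $\{|D|<\vartheta\}$ it coincides with
\[
S^\circ=\nabla\log\Big(\rho^0\Big(1+\sum_{x\in\cT}\omega_x\pi_x+a(\pi)\Big)\Big),
\]
which does not depend on the hidden weights.

\emph{One query.} Fix $(t,z)$, and hence $\pi$. Splitting the sum over $j$ at $2^j\pi_x=\vartheta$ gives two geometric series, each at most $2\vartheta\pi_x$. Thus
\[
v:=\sum_{x\notin\cT}\bbE(\omega_x\pi_x\wedge\vartheta)^2=\frac\beta J\sum_{x\notin\cT}\sum_{j=1}^J2^{-j}(2^j\pi_x\wedge\vartheta)^2\le\frac{4\beta\vartheta}J .
\]
Write $D=D_1+D_2$, where
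\[
D_1=\sum_{x\notin\cT}\big(\psi(\omega_x\pi_x)-\bbE\psi(\omega_x\pi_x)\big),\qquad
D_2=\sum_{x\notin\cT}\big(\omega_x\pi_x-\psi(\omega_x\pi_x)\big).
\]
Since $0\le\psi(u)\le u\wedge\vartheta$, Chebyshev's inequality gives $\bbP(|D_1|\ge\vartheta/2)\le4v/\vartheta^2$. Since $0\le u-\psi(u)\le u^2/(2\vartheta)$, the event $D_2\ge\vartheta/2$ implies $\sum_{x\notin\cT}(\omega_x\pi_x\wedge\vartheta)^2\ge\vartheta^2$, which has probability at most $v/\vartheta^2$. Hence
\begin{equation}
\bbP(|D|\ge\vartheta)\le\frac{20\beta}{J\vartheta}.
\label{eq:onequery}
\end{equation}

\emph{All queries.} Let $A=\{x\notin\cT:\omega_x>0\}$. Run the sampler on $S$ and on $S^\circ$ with the same internal randomness. The queries and the output of the second run are independent of the hidden weights. The two runs agree unless one of these queries has $|D|\ge\vartheta$. By~\eqref{eq:onequery},
\[
\bbE\,\widehat\mu(A)\le\frac{20\beta K}{J\vartheta}+\frac\beta J\le\frac{21\beta K}{J\vartheta}.
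\]
By Markov's inequality, the second bound in~\eqref{eq:hidden} holds with probability at least $3/4$.

The sum $\overline\omega'=2^{-n}\sum_{x\notin\cT}\omega_x$ has mean in $[(1-2^{-n/2})\beta,\beta]$ and variance at most $2^{J-n}\beta$. Also $\overline\omega-\overline\omega'\le2^{-n/4}$. As $\beta\ge1/n$ and $n$ is large, with probability at least $3/4$ we have $\overline\omega'\ge0.9\beta$ and $\overline\omega\le1.2$. In that case $\mu_\omega(A)\ge\overline\omega'/(1+\overline\omega)\ge0.4\beta$.

Thus~\eqref{eq:hidden} holds with probability at least $1/2$ over $\omega$ and the training set. For some value of $\omega$, it holds with conditional probability at least $1/2$.
\end{proof}

\subsection{Proof of the Theorem}
In each case below we choose $\beta$ and $\vartheta$ such that $\sK\lesssim1+n\vartheta$. If $n\vartheta<1$ or $n$ is bounded, the claim follows from $K\ge1$. Otherwise Lemma~\ref{lem:hidden} and the hypothesis give an instance that satisfies both~\eqref{eq:hidden} and $\Ren{\mu}{\widehat\mu}\le\epsilon$. Put $p=\mu(A)$ and $\Gamma=\mu(A)/\widehat\mu(A)$, so that
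\begin{equation}
K\gtrsim n\vartheta/\Gamma .
\label{eq:KGamma}
\end{equation}

\paragraph{Orders $1\le\alpha\le2$}
Take $\beta=\delta\vee\epsilon$ and $\vartheta=\delta^2/(2500\beta)$. By data processing,
\begin{equation}
\epsilon\ge\KL{\mu}{\widehat\mu}\ge p\log\Gamma+(1-p)\log(1-p)\ge p(\log\Gamma-1).
\label{eq:KLlower}
\end{equation}
Since $p\ge0.4\epsilon$, we get $\Gamma\le e^{3.5}$. Then~\eqref{eq:KGamma} gives $K\gtrsim n\delta(1\wedge\delta/\epsilon)$.

\paragraph{Orders $\alpha>2$}
Take $\beta=\vartheta=\delta/50$. If $\alpha=\infty$, then $\Gamma\le e$. Otherwise let $s=\alpha-1$, and suppose that $\Gamma\ge4$. Then $\alpha\le2^s\le(\Gamma/2)^s$, and data processing gives
\[
e^{s\epsilon}\ge p\,\Gamma^s+(1-p)^\alpha\ge1+p(\Gamma^s-\alpha)\ge1+p(\Gamma/2)^s .
\]
By convexity $e^{s\epsilon}-1\le\epsilon e^s$, so $\Gamma\le2e(\epsilon/p)^{1/s}$. Since $p\ge\delta/125$, we have $\Gamma\lesssim(1\vee\epsilon/\delta)^{1/s}$ whether or not $\Gamma\ge4$. Now~\eqref{eq:KGamma} completes the proof. \hfill$\square$

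\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We begin with three reductions. First, we may assume $\alpha\ge2$, because on $[1,2]$ the value $\sK$ is constant and $\emin$ varies by a factor of at most two. Second, the hypothesis gives $\delta\le\sqrt{\epsilon/C_*}$, so $\delta$ is smaller than any constant we need. By adding unused symbols we may assume that $n$ exceeds any fixed multiple of $\log(2/\epsilon)$. This increases $\sK$ by $\cO(1)$. Third, a $\delta$-accurate estimate remains accurate when $\delta$ is increased. If $\delta<\epsilon/(C_*n)$, we raise $\delta$ to this value, which preserves the hypothesis and gives $\sK\le2$. We may therefore use
\begin{equation}
2^{-n}\le\delta\wedge\frac\epsilon{18},\qquad\log\frac1\delta\lesssim\log\frac n\epsilon .
\label{eq:reductions}
\end{equation}

\subsection{The Forward Diffusion}
Add a reference symbol $\star$ to $\cX$. Choose unit vectors $\phi_i\in\bbR^m$, for $i\in\cX\cup\{\star\}$, such that $|\ip{\phi_i}{\phi_j}|\le1/n$ whenever $i\ne j$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $m=\cO(n^3)$.

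The encoder first replaces $X$ by a uniform symbol of $\cX$ with probability $2^{-n}$. Call the result $X'$. Its law is
\begin{equation}
\nu_x=(1-2^{-n})\mu(x)+4^{-n},
\end{equation}
and we put $\nu_\star=1$. The encoder then picks $\phi$ uniformly from $0$, $\phi_\star$ and $\phi_{X'}$, and draws $Z_0\sim\cN(0,I+n\phi\phi^\top)$. The dynamics are $\dd Z_t=-Z_t\,\dd t+\sqrt2\,\dd W_t$, with any horizon $T\ge1$. We query only times $t\le1$.

Put $\lambda_t=ne^{-2t}$, $\kappa_t=\lambda_t/(1+\lambda_t)$ and $g_i=\ip z{\phi_i}$. Then $\rho_t=\frac13\xi^m\,(1+\sum_iw_i)$, and
\begin{equation}
\nabla\log\rho_t(z)+z=\kappa_t\,\frac{\sum_iw_ig_i\phi_i}{1+\sum_iw_i},\qquad
w_i=\frac{\nu_i\,e^{\kappa_tg_i^2/2}}{\sqrt{1+\lambda_t}} .
\label{eq:score}
\end{equation}
For $t\le1$ we have $\lambda_t\asymp n$ and $1-\kappa_t\le8/n$. Hence
\begin{equation}
w_i\asymp\nu_i\,e^{g_i^2/2}/\sqrt n\qquad\text{whenever }|g_i|\le4\sqrt n .
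\label{eq:weights}
\end{equation}

\subsection{Technical Lemmas}
The accuracy of $S$ is used only through the following lemma.

\begin{lemma}[From the CGF to Rare Queries]
\label{lem:transfer}
Let $q=\cN(v,\Sigma)$, where $\Sigma$ has eigenvalues $\varsigma_1^2,\dots,\varsigma_m^2>0$. Then
\begin{equation}
\int_0^1\bbE_{z\sim q}\|\Delta_t(z)\|^2\,\dd t\le\delta^2\big(1+I(q)\big),\qquad
I(q)=\|v\|^2+\sum_k(\varsigma_k-1/\varsigma_k)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $P^q$ be the law on $[0,1]$ of the stationary Gaussian process $\dd Z_t=\nabla\log q(Z_t)\,\dd t+\sqrt2\,\dd W_t$, and let $P^\xi$ be this law for $q=\xi^m$. With probability $1/3$ the encoder picks $\phi=0$, and the forward process then has law $P^\xi$. Therefore
\[
\bbE_{P^\xi}\exp\Big(\frac2{\delta^2}\int_0^1\|\Delta_t(Z_t)\|^2\,\dd t\Big)\le6 .
\]
A direct computation shows that $I(q)=\bbE_q\|\nabla\log(q/\xi^m)\|^2$. Girsanov's theorem and the Gaussian log-Sobolev inequality give $\KL{P^q}{P^\xi}=\KL q{\xi^m}+\frac14I(q)\le\frac34I(q)$. The Donsker--Varadhan inequality $\bbE_Pf\le\KL P{P'}+\log\bbE_{P'}e^f$ now yields
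\[
\frac2{\delta^2}\int_0^1\bbE_q\|\Delta_t\|^2\,\dd t\le\frac34I(q)+\log6 .\qedhere
\]
\end{proof}

\begin{lemma}[Estimating Every Probability]
\label{lem:estimate}
For every $x\in\cX$ and $\zeta\in(0,1/2)$, one can compute $\widehat\nu\in[4^{-n},1]$ with $\cO(\log(n/\delta)\log(n/(\delta\zeta)))$ queries such that $|\log(\widehat\nu/\nu_x)|\le C\delta$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
We first compare $\nu_x$ with a guess $y\in[4^{-n},1]$ using one query. Let $b_\star=5\sqrt n$ and $b_x=\sqrt{25n+2\log(1/y)}\le6\sqrt n$. Let $v$ be the vector in the plane spanned by $\phi_x$ and $\phi_\star$ with $\ip v{\phi_x}=b_x$ and $\ip v{\phi_\star}=b_\star$. Its coefficients in these two vectors are $\cO(\sqrt n)$. Let $q$ be the Gaussian with mean $v$, variance $1/n$ in this plane, and variance $1$ in the orthogonal directions. Then $I(q)\lesssim n$.

Draw $t$ uniformly from $(0,1]$ and $z\sim q$. With probability at least $3/4$,
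\begin{equation}
|g_x-b_x|\vee|g_\star-b_\star|\le\frac3{\sqrt n},\qquad\max_{j\ne x,\star}|g_j|\le3\sqrt n,\qquad\|\Delta_t(z)\|\lesssim\delta\sqrt n .
\label{eq:goodtest}
\end{equation}
The second condition follows from a union bound, because each such $g_j$ has mean $\cO(n^{-1/2})$ and variance at most $1$. The third follows from Lemma~\ref{lem:transfer} and Markov's inequality.

Under~\eqref{eq:goodtest} we have $w_\star\ge e^{12n}$ and $1+\sum_{j\ne x,\star}w_j\le2e^{4.5n}$. By~\eqref{eq:score} and~\eqref{eq:reductions},
\[
\big\|S_t(z)+z-\kappa_t\big(hg_x\phi_x+(1-h)g_\star\phi_\star\big)\big\|\lesssim\delta\sqrt n,\qquad h=\frac{w_x}{w_x+w_\star}.
\]
Since $\|g_x\phi_x-g_\star\phi_\star\|\ge\sqrt n$, projecting the reply onto this direction determines $h$ within $\cO(\delta)$. With $f(u)=1/(1+e^{-u})$,
\[
h=f\big(u_0+\log(\nu_x/y)\big),\qquad u_0=\log y+\kappa_t(g_x^2-g_\star^2)/2 .
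\]
The number $u_0$ is known, and $u_0=(1-\kappa_t)\log y+\cO(1)=\cO(1)$. The function $f$ is increasing, and $f'\gtrsim1$ on $[u_0-1,u_0+1]$. Comparing the estimate of $h$ with $f(u_0)$ therefore gives the sign of $\log(\nu_x/y)$ whenever $|\log(\nu_x/y)|\ge C\delta$.

Now bisect the interval $[-n\log4,0]$ until its length is at most $\delta$. This takes $\cO(\log(n/\delta))$ steps. Decide each step by a majority of $\cO(\log(n/(\delta\zeta)))$ independent comparisons. With probability at least $1-\zeta$, every decision with $|\log(\nu_x/y)|\ge C\delta$ is correct. In that case $\log\nu_x$ stays within $C\delta$ of the current interval, and any point of the final interval serves as $\log\widehat\nu$.
\end{proof}

A \emph{noise query} is a pair $(t,z)$ with $t$ uniform on $(0,1]$ and $z\sim\xi^m$ independent of $t$. It proposes the symbol
\begin{equation}
\Dec(t,z)=\operatorname*{arg\,max}_{x\in\cX}\ \ip{S_t(z)+z}{\phi_x},
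\end{equation}
with ties broken in a fixed way. We call $x$ \emph{visible at level $u$} if a noise query satisfies
\begin{equation}
\bbP\big(\Dec=x,\ \tail(g_x)\le\nu_x/u\big)\ge\frac{\nu_x}{4u}.
\label{eq:visible}
\end{equation}

\begin{lemma}[Visibility]
\label{lem:visible}
There are universal constants $c_1,C_0,C_1$ such that the following holds for $C_0\le u\le2^n$. Let $V=\sqrt n\,\|\Delta_t(z)\|/c_1$ for a noise query.
\begin{enumerate}
\item The symbols that are not visible at level $u$ have total $\nu$-mass at most $4u\,\bbP(V>u)$.
\item If $u\ge C_1n\delta$, then every symbol is visible at level $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard Gaussian tail bounds
\begin{equation}
\tail(a)\le\frac{e^{-a^2/2}}{1+a}\quad(a\ge0),\qquad
\tail(a)\ge\frac{e^{-a^2/2}}{6a}\quad\text{and}\quad\tail\Big(a+\frac1a\Big)\le\frac{\tail(a)}e\quad(a\ge1).
\label{eq:mills}
\end{equation}

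\emph{The window of $x$.} Fix $x$ and define $a$ by $\tail(a)=\nu_x/u$. Since $8^{-n}\le\nu_x/u\le1/C_0$, we have $a\ge1$ and $a+1/a\le3\sqrt n$. Let $\cW_x=\{a\le g_x\le a+1/a\}$. Then $0.63\,\nu_x/u\le\bbP(\cW_x)\le\nu_x/u$.

By~\eqref{eq:mills}, the density of $g_x$ given $\cW_x$ is $\cO(a)$. It is therefore at most a constant times the density of $\cN(a,a^{-2})$. Apply Lemma~\ref{lem:transfer} to the Gaussian with mean $a\phi_x$, variance $a^{-2}$ along $\phi_x$, and variance $1$ in the orthogonal directions. It has $I(q)\le2a^2$, so
\begin{equation}
\bbE\big[\|\Delta_t(z)\|^2\mid\cW_x\big]\lesssim\delta^2a^2 .
\label{eq:windowerror}
\end{equation}

\emph{The other symbols.} For $j\ne x$, including $j=\star$, let $g_j'=g_j-\ip{\phi_j}{\phi_x}g_x$. These variables are centered Gaussians with variances in $[1/2,1]$, and they are jointly independent of $g_x$. Let $\cH_x$ be the event
\[
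\max_{j\ne x}|g_j'|\le3\sqrt n,\qquad
\sum_{j\ne x}\nu_je^{g_j'^2/2}\le C\sqrt n,\qquad
\max_{j\ne x}\nu_j(1+|g_j'|)e^{g_j'^2/2}\le C .
\]
For $C$ large, $\bbP(\cH_x)\ge0.85$. The first condition follows from a union bound. The second follows from Markov's inequality, since $\sum_j\nu_j=2$ and $\bbE[e^{g_j'^2/2};|g_j'|\le3\sqrt n]\lesssim\sqrt n$. By the first bound in~\eqref{eq:mills}, the index $j$ violates the third condition with probability at most $2\nu_j/C$.

On $\cW_x$ we have $|g_j-g_j'|\le3/\sqrt n$. Hence, on $\cW_x\cap\cH_x$, all $|g_j|\le4\sqrt n$ and $g_j^2\le g_j'^2+19$. By~\eqref{eq:weights} and~\eqref{eq:mills},
\begin{equation}
\sum_{j\ne x}w_j\lesssim1,\qquad\max_{j\ne x}w_j|g_j|\lesssim\frac1{\sqrt n},\qquad w_xg_x\gtrsim\frac u{\sqrt n}.
\label{eq:standout}
\end{equation}
For $C_0$ large, $x$ is then the unique maximizer of $w_j|g_j|$. In particular, the events $\cW_x\cap\cH_x$ are disjoint for different $x$.

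\emph{Decoding.} On $\cW_x\cap\cH_x$, the inner product of~\eqref{eq:score} with $\phi_j$ differs from $\kappa_tw_jg_j/(1+\sum_iw_i)$ by at most $4/\sqrt n$. By~\eqref{eq:standout}, the latter quantity is $\cO(1/\sqrt n)$ for $j\ne x$. For $j=x$ it is at least $c\,(g_x\wedge w_xg_x)\gtrsim a\wedge(u/\sqrt n)$. Hence, for $C_0$ and $n$ large and $c_1$ small,
\begin{equation}
\Dec=x\qquad\text{on}\quad\cW_x\cap\cH_x\cap\big\{\|\Delta_t(z)\|\le c_1\big(a\wedge(u/\sqrt n)\big)\big\}.
\label{eq:decode}
\end{equation}

Let $\cE_x=\cW_x\cap\cH_x\cap\{\|\Delta_t(z)\|\le c_1a\}$. Since $\delta$ is small, \eqref{eq:windowerror} gives $\bbP(\cE_x)\ge0.8\,\bbP(\cW_x)\ge\nu_x/(2u)$. By~\eqref{eq:decode}, a symbol that is not visible must satisfy
\begin{equation}
\bbP(\cE_x,\ V>u)>\frac{\nu_x}{4u}.
\label{eq:invisible}
\end{equation}
Summing~\eqref{eq:invisible} over the disjoint events $\cE_x$ proves the first claim. By~\eqref{eq:windowerror} and $a^2\le9n$, the left side of~\eqref{eq:invisible} is at most $C(\nu_x/u)(n\delta/u)^2$. This proves the second claim.
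\end{proof}

\subsection{The Sampler}
Let $\eta=\epsilon/18$, $B=\lceil16\log(1/\eta)\rceil$, and $U=C_2\sK$ with a large constant $C_2\ge C_0\vee C_1$. The sampler performs up to $\lceil2UB\log(1/\eta)\rceil$ independent rounds and outputs the first accepted symbol. If there is none, it outputs an arbitrary symbol. A round has three steps.
\begin{enumerate}
\item Draw a noise query $(t,z)$ and let $x=\Dec(t,z)$.
\item Using fresh randomness, compute the estimate $\widehat\nu$ of $\nu_x$ from Lemma~\ref{lem:estimate}, with $\zeta=\eta/(2UB)$. Reject unless $\tail(g_x)\le\widehat\nu/U$.
\item Draw $B$ new noise queries, each conditioned on $\tail(g_x)\le\widehat\nu/U$. Let $G$ be the index of the first one that proposes $x$, and let $G=B$ if there is none. Accept $x$ with probability $G/B$.
\end{enumerate}
By~\eqref{eq:reductions} and $U\lesssim n$, a round uses $\cO(\log^2(n/\epsilon))$ queries. The total is $\cO(\sK\log^4(2n/\epsilon))$.

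\paragraph{Law of the Output}
Fix $x$ and a value of $\widehat\nu$, and let $p=\bbP(\Dec=x\mid\tail(g_x)\le\widehat\nu/U)$. Then $p\,\bbE G=1-(1-p)^B$. The randomness of the estimate is independent of Step~1. Hence the probability that a round accepts $x$ is
\begin{equation}
\frac1{UB}\,\bbE\big[\widehat\nu\,\big(1-(1-p)^B\big)\big],
\label{eq:accept}
\end{equation}
where the expectation is over the estimate of $\nu_x$. Let $\widetilde\nu_x$ be the mean of $\widehat\nu$ given that the estimate has the accuracy stated in Lemma~\ref{lem:estimate}. Then $|\log(\widetilde\nu_x/\nu_x)|\le C\delta$, and the sum $\widetilde\nu(\cX)=\sum_{x\in\cX}\widetilde\nu_x$ lies in $[1/2,2]$.

Let $u_\ell=2^{\ell+1}U$, and let $\ell(x)$ be the least $\ell\ge0$ such that $x$ is visible at level $u_\ell$. It exists by Lemma~\ref{lem:visible}, and all levels that we use are $\cO(n)\le2^n$. If the estimate is accurate, then $\nu_x/2\le\widehat\nu\le2\nu_x$, and~\eqref{eq:visible} gives $p\ge2^{-\ell(x)}/16$. The function $p\mapsto1-(1-p)^B$ is increasing, concave and zero at zero. Therefore
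\[
1-(1-p)^B\ge2^{-\ell(x)}\big(1-(15/16)^B\big)\ge2^{-\ell(x)}(1-\eta).
\]
By~\eqref{eq:accept}, a round accepts $x$ with probability at least $(1-\eta)^22^{-\ell(x)}\widetilde\nu_x/(UB)$. It accepts some symbol with probability at most
\[
\frac{\widetilde\nu(\cX)}{UB}+\zeta\le\overline p:=\frac{(1+\eta)\widetilde\nu(\cX)}{UB}.
\]
Round $k+1$ is reached with probability at least $(1-\overline p)^k$, and these probabilities sum to at least $(1-\eta)/\overline p$. Thus
\[
\widehat\mu(x)\ge\frac{(1-\eta)^3}{1+\eta}\,2^{-\ell(x)}\,\frac{\widetilde\nu_x}{\widetilde\nu(\cX)}.
\]
Since $\mu(x)\le\nu_x/(1-\eta)$, we obtain
\begin{equation}
\log\frac{\mu(x)}{\widehat\mu(x)}\le6\eta+\Lambda(x)+\ell(x)\log2,\qquad\Lambda(x)=\log\frac{\nu_x\,\widetilde\nu(\cX)}{\widetilde\nu_x}.
\label{eq:pointwise}
\end{equation}

\paragraph{Bound the Estimation Term}
We have $|\Lambda|\le C\delta$ and $\bbE_\nu e^{-\Lambda}=1$, so $\bbE_\nu\Lambda\le\bbE_\nu\Lambda^2\lesssim\delta^2$. The total variation distance between $\mu$ and $\nu$ is at most $2^{-n}\le\delta$, so also $\bbE_\mu\Lambda\le C\delta^2$. Let $\alpha<\infty$ and $s=\alpha-1\ge1$. Hoeffding's lemma and the uniform bound on $\Lambda$ give
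\begin{equation}
\frac1s\log\bbE_\mu e^{s\Lambda}\le C(\alpha\delta^2\wedge\delta)=C\emin\le\frac\epsilon3,
\label{eq:Lambda}
\end{equation}
provided that $C_*$ is large.

\paragraph{Bound the Visibility Term}
If $\alpha=\infty$ or $\delta\ge\epsilon$, then $U\ge C_1n\delta$, and Lemma~\ref{lem:visible} gives $\ell\equiv0$. For $\alpha=\infty$ the theorem follows at once from~\eqref{eq:pointwise}, because $\emin=\delta$.

Now let $\alpha<\infty$ and $\delta<\epsilon$. By Lemma~\ref{lem:visible}, $\mu(\ell(x)>\ell)\le8u_\ell\,\bbP(V>u_\ell)$, and this mass is zero unless $2^\ell\le C_1n\delta/U$. Lemma~\ref{lem:transfer} with $q=\xi^m$ gives
\[
\sum_{\ell\ge0}u_\ell^2\,\bbP(V>u_\ell)\le\tfrac43\,\bbE V^2\lesssim n\delta^2 .
\]
Using $2^{s\ell}u_\ell=2^{(s-1)\ell}u_\ell^2/(2U)$, we find a universal constant $C_3$ such that
\begin{align}
2^s\,\bbE_\mu\big[2^{s\ell(x)}-1\big]&\le4^s\sum_{\ell\ge0}2^{s\ell}\mu(\ell(x)>\ell)\nonumber\\
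&\le C4^s\Big(\frac{C_1n\delta}U\Big)^{s-1}\frac{n\delta^2}U
\le\delta\Big(\frac{C_3n\delta}U\Big)^s\le\frac\epsilon3 .
\label{eq:levels}
\end{align}
The last step uses $U\ge C_2n\delta(\delta/\epsilon)^{1/s}$ and the choice $C_2\ge3C_3$. When $\ell\equiv0$, the left side of~\eqref{eq:levels} is zero.

\paragraph{Combine the Results}
The oscillation of $\Lambda$ is at most $\log2$. Therefore
\[
\bbE_\mu\big[e^{s\Lambda}2^{s\ell}\big]\le\bbE_\mu\big[e^{s\Lambda}\big]\Big(1+2^s\,\bbE_\mu\big[2^{s\ell}-1\big]\Big).
\]
Together with~\eqref{eq:pointwise}, \eqref{eq:Lambda} and~\eqref{eq:levels}, this gives $\Ren{\mu}{\widehat\mu}\le6\eta+\epsilon/3+\epsilon/(3s)\le\epsilon$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:smooth}}
\label{app:smooth}

\emph{Lower bounds.} For the bound on the number of queries we may assume that $d$ is large. The Gilbert--Varshamov bound gives a set $\cX\subseteq\{-2,2\}^d$ of size $2^n$, with $n=\lfloor d/8\rfloor$ and pairwise Hamming distances at least $d/4$. Nearest-neighbor decoding recovers $x$ from a draw of $\cN(x,I)$ except with probability $2^ne^{-d/2}\le0.1$.

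Adding Gaussian noise and then applying a given encoder defines a forward diffusion on $\cX$. A sampler followed by decoding is a sampler on $\cX$. Apply Lemma~\ref{lem:hidden}, and replace $A$ by the set of points that are decoded into $A$. Under $\mu*\xi^d$ this set has mass at least $0.36\beta$, and the bound on its generated mass is unchanged. The proof of Theorem~\ref{thm:lower} now applies with other constants.

For the floor, in any dimension, use the two symbols $\pm(2,\dots,2)$ in Part~1 of Proposition~\ref{prop:unlimited} and apply data processing to the sign of the first coordinate. This multiplies the bias $\gamma$ by $1-2\tail(2)>0.9$.

\emph{Upper bound.} As before we may assume $\alpha\ge2$. Every $\mu\in\mathcal P_d$ satisfies $\|\nabla\log\mu(y)\|\le\|y\|+2\sqrt d$. Outside the cube $[-R,R]^d$ with $R=C\sqrt{d+\log(1/\epsilon)}$, its density is at most $\epsilon/12$ times that of $\cN(0,4I)$. Divide the cube into equal cells on which $\log\mu$ varies by at most $\epsilon/6$. The cells, together with one symbol for the exterior, are indexed by $n=\cO(d\log(2d/\epsilon))$ bits.

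Apply Theorem~\ref{thm:upper} to the index of the data point, with tolerance $\epsilon/3$. With probability $\epsilon/12$, output a draw from $\cN(0,4I)$. Otherwise output a uniform point of the sampled cell, or any point if the exterior symbol is sampled. Inside the cube, $\mu/\widehat\mu$ is at most $e^{\epsilon/3}$ times the ratio of the probabilities of the cell. The exterior has mass at most $\epsilon/12$, and there $\mu/\widehat\mu\le1$. This proves the claim for $\alpha=\infty$. For finite $s=\alpha-1\ge1$ it gives $\bbE_\mu(\mu/\widehat\mu)^s\le e^{2s\epsilon/3}+\epsilon/12\le e^{s\epsilon}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:coordinate}}
\label{app:coordinate}

We use the notation of Appendix~\ref{app:lower}, with $\beta=1$ and $\vartheta=\delta^2/5000$. Let $L=\log(2n/\delta)$. We may assume $L\le cn$, since otherwise the claim follows from $K\ge1$.

Following~\cite{xun}, we hide the rate of a random code. Draw $j$ uniformly from $\{1,\dots,J\}$, where $J=\lfloor n/4\rfloor$. Given $j$, let the $\omega_x$ be independent, equal to $2^j$ with probability $2^{-j}$ and to $0$ otherwise. With $Y=\ip\omega\pi$, define
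\[
S=\nabla\log\big(\rho^0(M-\chi(Y)-\chi(Y-1))\big).
\]
The two corrections have disjoint supports. Lemma~\ref{lem:band}, applied with $a\equiv0$ and with $a\equiv1$, and (F4) show that $S$ is $\delta$-accurate for $\mu_\omega$. Moreover, $S=\nabla\log\rho^0$ wherever $Y<\vartheta$ or $|Y-1|<\vartheta$.

Fix a query. Since the diffusion is coordinatewise, $\pi$ is a product measure. Under $x\sim\pi$, the variable $\log_2(1/\pi_x)$ is a sum of $n$ independent nonnegative terms, each of which exceeds $u$ with probability at most $2^{1-u}$. Let $H$ be its mean and let $w=C\sqrt{nL}$. Call $x$ typical if $|\log_2(1/\pi_x)-H|\le w$. For $C$ large, $2^{-w}\le\vartheta^2/(4n)$, and Bernstein's inequality bounds the $\pi$-mass of the atypical symbols by $\vartheta/(2n)$. Their contribution to $Y$ is therefore at most $\vartheta/4$, except with probability $2/n$. For the typical symbols there are two cases.
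\begin{itemize}
\item If $j\ge H+2w$, then all of the at most $2^{H+w}$ typical symbols have weight zero, except with probability $2^{-w}$.
\item If $j\le H-2w$, their contribution has mean in $[1-\vartheta/(2n),1]$ and variance at most $2^{j-H+w}\le2^{-w}$. It lies within $\vartheta/2$ of its mean, except with probability $1/n$.
\end{itemize}
Hence the reply differs from $\nabla\log\rho^0$ with probability at most $(4w+1)/J+3/n\lesssim\sqrt{L/n}$.

Let $A=\{x:\omega_x>0\}$. A fixed symbol lies in $A$ with probability at most $1/J$. The coupling in the proof of Lemma~\ref{lem:hidden} gives $\bbE\,\widehat\mu(A)\lesssim K\sqrt{L/n}$. Since $\overline\omega$ has mean $1$ and variance at most $2^{J-n}$, we have $\mu_\omega(A)\ge0.4$ with probability at least $3/4$. So some $\omega$ satisfies both $\mu_\omega(A)\ge0.4$ and $\widehat\mu(A)\lesssim K\sqrt{L/n}$. By~\eqref{eq:KLlower} with $\epsilon=1$, we must have $\widehat\mu(A)\gtrsim1$. Thus $K\gtrsim\sqrt{n/L}$. \hfill$\square$

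\end{document}
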